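# Empirical subgradients of sorting-based transport losses converge generically but can fail almost everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le proved that subdifferentials of empirical transport objectives converge graphically when the cost and the model are continuously differentiable. We determine how much of this survives for the one-dimensional Wasserstein-1 loss between two samples of equal size. For continuously differentiable or semialgebraic models, under first-moment conditions, convergence holds almost surely on a dense $G_\delta$ set of parameters. This is optimal: for a model that is $C^\infty$ in the parameter, convergence can fail at every point of any prescribed meagre subset of the open unit cube, and hence almost everywhere in the cube. After a linear term is added, local minima of the empirical and minibatch objectives can accumulate on any compact nowhere dense subset of the cube, although the population objective is smooth and has no critical point. For suitable data and along a subsequence of sample sizes, even a linear score with two parameters has spurious minima accumulating on a set of positive length. The limit of the empirical subdifferentials therefore need not be a conservative field. Finally, a convex cost $h(u-v)$ gives graphical convergence for all smooth models on compact sample spaces if and only if $h$ is differentiable.

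## 1 Introduction

A common way to compare the outputs of two scalar models is to sort them and average the gaps. Given models $f_\theta=f(\theta,\cdot)$ and $g_\theta=g(\theta,\cdot)$, with $\theta\in\mathbb R^p$, and independent i.i.d. samples $x_i\sim\mu$ and $y_i\sim\nu$, this gives

$$T_n(\theta)=\frac1n\sum_{k=1}^n|u_{(k)}-w_{(k)}|,\qquad u_i=f(\theta,x_i),\quad w_i=g(\theta,y_i),$$

where parentheses denote order statistics. The population counterpart is

$$T(\theta)=W_1\big((f_\theta)_\#\mu,(g_\theta)_\#\nu\big).$$

First-order methods see $T_n$ through its subgradients, so one would like these to approximate the subgradients of $T$.

Le [9, Theorem 2.1] proved such an approximation for continuously differentiable costs and models, under moment conditions. His theorem covers $|u-v|^q$ for every $q>1$. For $q=1$ he gave an example in which a spurious critical point appears at one parameter value, with limiting probability below $1/2$ [9, Section 5.2]. The model in that example has a ReLU kink at that very parameter. This leaves open whether smooth models can fail and how large the set of failures can be. Le's conclusion also asks whether generalized gradient models, such as conservative fields, describe the limit, and whether minibatching restores stability.

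**Contributions and organization.** We characterize the subsets of the unit cube on which convergence can fail: they are exactly the meagre sets. Theorem 2.1 proves convergence outside a meagre set, with no density assumption on the data. Theorem 2.3 shows that no meagre set can be excluded, even for smooth models. Theorem 2.2 produces spurious local minima near any compact nowhere dense set, with probability tending to one, and shows that they persist in the minibatch objective. Theorem 2.4 gives an example with a linear score. These examples rule out conservative limits in general. They also show that, among convex costs $h(u-v)$, the differentiability assumed in [9] is necessary.

Both directions concern one mechanism. Points with nearly equal outputs may move at different velocities when $\theta$ varies. Usually these differences average out in $\nabla T_n$. They need not do so if the outputs form clusters of mass about $n^{-1/2}$ that split according to velocity. A Baire category argument shows that such splitting is negligible near a generic parameter.

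Section 2 states the results. Section 3 proves generic convergence, and Sections 4 and 5 construct the examples.

**Related works.** The closest work is [9]. We follow it in describing the sampling noise by Brownian bridges.

*Limits of subdifferentials.* For ordinary sample averages, graphical convergence holds for Clarke regular or weakly convex losses under integrability conditions [11, 5]. This includes the absolute value of a linear model, so the failure in Theorem 2.4 is caused by the matching. Tian and Royset gave counterexamples to uniform laws for subdifferentials of sample averages [12], and proved such laws under separability or definability assumptions [13]. We borrow their placement of bumps on shrinking balls around the points $1/k$. Wang, Díaz and Jiang [14] found empirical local minima near population saddles in robust phase retrieval. Those minima approach critical points, whereas ours do not. Schechtman [10] showed that subdifferentials of a uniformly Lipschitz definable family have a conservative limit. In Theorem 2.4 every $T_n$ is piecewise affine, but the limit need not be conservative.

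*Derivatives of transport costs.* Bellemare et al. [2] proved a non-vanishing worst-case bias for sample Wasserstein gradients, using Bernoulli laws chosen according to the batch size. Our laws and models are fixed as $n\to\infty$. The minibatch objective and its stochastic gradients are studied in [7]. The expression of a quantile derivative as a conditional mean velocity is classical; see [8] and [1, Section 8.4]. We prove the version we need.

**Notations and definitions.** Sample spaces are Polish and models are Borel. We write $\partial$ for the Clarke subdifferential, $B(\theta,\delta)$ for an open ball, and $U=(0,1)^p$. The symbol $|A|$ denotes the Lebesgue measure of a set, and $\|\cdot\|_1$ is the corresponding $L^1$ norm. A set is *meagre* if it is a countable union of nowhere dense sets.

The *limit field* is the random set-valued map

$$\mathcal D(\theta)=\Big\{\lim_k v_k:\ n_k\to\infty,\ \theta^k\to\theta,\ v_k\in\partial T_{n_k}(\theta^k)\Big\}.$$

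Its graph is closed. The *exceptional set* is

$$\mathcal E=\{\theta:\mathcal D(\theta)\not\subset\partial T(\theta)\}.$$

In all our settings the functions $T_n$ are almost surely locally equi-Lipschitz. Graphical convergence on compact sets, in the sense of [9], is then equivalent to $\mathcal E=\emptyset$.

## 2 Main results

### 2.1 Convergence at generic parameters

**Assumption 1.**

1. The function $f_0$ is $\mu$-integrable. For each ball of $\mathbb R^p$ there is a $\mu$-integrable $L$ such that $f(\cdot,x)$ is $L(x)$-Lipschitz on that ball. The same holds for $g$ and $\nu$.
2. For every $\theta$ outside a meagre set, $f(\cdot,x)$ and $g(\cdot,y)$ are strictly differentiable at $\theta$ for almost all $x$ and $y$.

Item 2 holds for models that are $C^1$ in $\theta$. It also holds for semialgebraic models, such as ReLU networks, with arbitrary data. Indeed, the largest open set $O_x$ on which $f(\cdot,x)$ is $C^1$ then has full measure. The function $\theta\mapsto\mu\{x:\theta\notin O_x\}$ is upper semicontinuous by Fatou's lemma and vanishes almost everywhere by Fubini's theorem. Its zero set is therefore a dense $G_\delta$.

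**Theorem 2.1 (Generic convergence).** *Under Assumption 1, there is a deterministic dense $G_\delta$ set $\mathcal G\subset\mathbb R^p$ such that, almost surely,*

$$\mathcal D(\theta)=\partial T(\theta)=\{\nabla T(\theta)\}\qquad\text{for all }\theta\in\mathcal G.$$

### 2.2 Sharpness for smooth models

We call a model *smooth* if its sample space is compact, it is $C^\infty$ in $\theta$, and all its $\theta$-derivatives, including that of order zero, are jointly continuous in $(\theta,x)$. Such models satisfy Assumption 1. With a $C^1$ cost, they also satisfy the assumptions of [9]. The *minibatch objective* with batch size $n$ is $\mathbb E T_n$.

**Theorem 2.2 (Spurious minima near a prescribed set).** *Let $K\subset U$ be compact and nowhere dense, and let $\mu=\nu$ be uniform on $[0,2]\times\{0,1\}$. There are smooth models such that $T$ is $C^\infty$, $\|\nabla T\|\le1/20$ everywhere, $\nabla T=0$ on $K$, and the following hold for all $0<|a|\le1/10$ and $\varepsilon>0$.*

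1. *With probability tending to one, every point of $K$ is within $\varepsilon$ of a local minimizer of $T_n(\theta)+a\theta_1$.*
2. *For all large $n$, every point of $K$ is within $\varepsilon$ of a local minimizer of $\mathbb ET_n(\theta)+a\theta_1$.*

For $a=1/10$, the population objective $T(\theta)+a\theta_1$ has no critical point. The set $K$ may have measure arbitrarily close to one. If the size of the error is allowed to depend on the parameter, one can reach full measure.

**Theorem 2.3 (Every meagre set can be exceptional).** *For every meagre $S\subset U$, there are data distributions and smooth models such that $T$ is $C^\infty$ on $U$ and $S\subset\mathcal E$ almost surely. In particular, convergence can fail at Lebesgue-almost every point of $U$.*

### 2.3 Linear scores in fair learning

The models above oscillate in the data variable. One can instead put the oscillation in the distribution. Suppose two groups share the same law of features $x=(x^0,x^1)$, and a linear score gives weight $\theta_2$ to the group label:

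$$f(\theta,x)=x^0+\theta_1x^1+\theta_2,\qquad g(\theta,x)=x^0+\theta_1x^1,\qquad\mu=\nu.\tag{1}$$

The population parity penalty is then $T(\theta)=|\theta_2|$.

**Theorem 2.4 (Failure for a linear score).** *Let $K\subset(0,1)$ be compact and nowhere dense. There is a law $\mu$ on $\mathbb R^2$, with all moments finite, such that the following holds for the model (1) and each $0<|a|<1/2$. Almost surely, every point of $K\times\{0\}$ is a limit, along a subsequence of sample sizes, of local minimizers of $T_n(\theta)+a\theta_1$.*

Here the population objective $|\theta_2|+a\theta_1$ is convex and has no critical point.

### 2.4 Consequences for optimization and for other costs

A *conservative field* [3] is a locally bounded set-valued map with closed graph and nonempty values that admits a potential. This means that every measurable selection integrates, along every absolutely continuous path, to the increment of the potential.

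**Corollary 2.1 (No conservative limit).** *Take $|K|>0$ in Theorem 2.4, or in Theorem 2.2 with $p=1$. Then, almost surely, no conservative field contains $\mathcal D$.*

**Corollary 2.2 (Trapped descent paths).** *For $p=1$, the models of Theorem 2.2 can be chosen so that the following holds for all but countably many $\theta^*\in K$ and every $\varepsilon>0$. With probability tending to one, every continuous path from $\theta^*$ along which $T_n(\theta)+\theta/10$ is nonincreasing stays within $\varepsilon$ of $\theta^*$. The same holds for $\mathbb ET_n(\theta)+\theta/10$ when $n$ is large.*

The population gradient flow, by contrast, has speed at least $1/20$. The corollary concerns continuous paths; a discrete method may step over the traps.

**Corollary 2.3 (Differentiability is necessary).** *Let $h:\mathbb R^d\to\mathbb R$ be convex, and define $T_n$, $T$ and $\mathcal E$ using the transport cost $h(u-v)$. Then $\mathcal E=\emptyset$ almost surely, for all smooth $\mathbb R^d$-valued models and all data distributions, if and only if $h$ is differentiable. If it is not, $\mathcal E$ can almost surely contain any prescribed compact nowhere dense subset of $U$.*

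The corollaries are proved in Section 5.2.

## 3 Generic convergence of empirical subgradients

Assumption 1 holds throughout this section. A tilde marks the analogue for $(g,\nu)$ of an object defined for $(f,\mu)$.

### 3.1 Generic parameters and a local decomposition

For $\xi\in L^1(\mu)$, set

$$V_\xi(\theta)=\mathbb E\big|\mathbb E[\xi\mid f_\theta]\big|=\sup_{|\psi|\le1}\mathbb E[\xi\,\psi(f_\theta)].$$

This is the total variation norm of $(f_\theta)_\#(\xi\mu)$, so the supremum may be taken over Borel or over continuous $\psi$. Hence $V_\xi$ is lower semicontinuous. Also, $|V_\xi-V_{\xi'}|\le\mathbb E|\xi-\xi'|$.

Let $Q_\theta$ be the quantile function of $f_\theta$, and let $\Delta_\theta=Q_\theta-\tilde Q_\theta$. The map $\theta\mapsto\Delta_\theta$ is continuous into $L^1(0,1)$. Therefore

$$m(\theta)=|\{\Delta_\theta=0\}|=\inf_{k\ge1}\int_0^1(1-k|\Delta_\theta|)_+$$

is upper semicontinuous.

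A real semicontinuous function is continuous outside a meagre set, and $L^1(\mu)$ and $L^1(\nu)$ are separable. We can thus choose a dense $G_\delta$ set $\mathcal G$ at whose points the differentiability in Assumption 1.2 holds and $m$, all $V_\xi$ and all $\tilde V_{\tilde\xi}$ are continuous.

Fix $\theta^*\in\mathcal G$ and a unit vector $e$. Put $\dot f=\langle\nabla_\theta f(\theta^*,\cdot),e\rangle$, and define $b$ by $b(f_{\theta^*})=\mathbb E[\dot f\mid f_{\theta^*}]$.

**Lemma 3.1 (Local decomposition).** *For $\eta\in(0,1)$, there are $\varphi\in C_c^1(\mathbb R)$, a bounded function $\xi$, a function $\omega\ge0$ and $\delta>0$ such that*

$$\mathbb E|(\varphi-b)(f_{\theta^*})|<\eta,\qquad\mathbb E\omega<\eta,\qquad V_\xi<\eta\ \text{ on }B(\theta^*,2\delta),$$

*and, whenever $\theta$ and $\theta+se$ lie in $B(\theta^*,2\delta)$,*

$$|f_{\theta+se}-f_\theta-s\varphi(f_\theta)-s\xi|\le|s|\,\omega.\tag{2}$$

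**Proof.** Choose $\varphi$ and a bounded $\xi$ such that $\varphi(f_{\theta^*})$ and $\xi$ are within $\eta/3$, in $L^1(\mu)$, of $b(f_{\theta^*})$ and $\dot f-b(f_{\theta^*})$ respectively. Then $V_\xi(\theta^*)\le\eta/3$, so $V_\xi<\eta$ near $\theta^*$.

Let $\omega$ be the smallest function satisfying (2). By strict differentiability, it decreases almost everywhere to $|\dot f-\varphi(f_{\theta^*})-\xi|$ as $\delta\downarrow0$. This limit has mean at most $2\eta/3$. Since $\omega\le L+\|\varphi\|_\infty+\|\xi\|_\infty$, dominated convergence concludes the proof. ∎

The lemma remains true if $\delta$ is decreased. We next show that the mean velocities of the two models agree wherever their quantiles agree.

**Lemma 3.2.** *The function $\dot\Delta=b(Q_{\theta^*})-\tilde b(\tilde Q_{\theta^*})$ vanishes almost everywhere on $\{\Delta_{\theta^*}=0\}$.*

**Proof.** Write $X_s=f_{\theta^*+se}$. Take $0<t<\delta$ and $\Psi\in C^1$ with $|\Psi'|\le1$. By (2), for each sample point and almost every $s\in(0,t)$,

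$$\frac{d}{ds}\Psi\big(X_s+(t-s)\varphi(X_s)\big)=\Psi'\big(X_s+(t-s)\varphi(X_s)\big)(\xi+R_s),$$

where $|R_s|\le\omega+t\|\varphi'\|_\infty L$. The first factor is a function of $X_s$ bounded by one. Integrating and using $V_\xi<\eta$ gives, uniformly in $\Psi$,

$$|\mathbb E\Psi(X_t)-\mathbb E\Psi(X_0+t\varphi(X_0))|\le2\eta t+O(t^2).$$

For small $t$, the map $\mathrm{id}+t\varphi$ is increasing. Kantorovich–Rubinstein duality and the quantile formula for $W_1$ then give

$$\|Q_{\theta^*+te}-Q_{\theta^*}-t\varphi(Q_{\theta^*})\|_1\le2\eta t+O(t^2).$$

Since $\eta$ is arbitrary, and the same argument applies to $g$, we have $(\Delta_{\theta^*+te}-\Delta_{\theta^*})/t\to\dot\Delta$ in $L^1$. Choose $t_k\downarrow0$ along which the convergence holds almost everywhere. Continuity of $m$ at $\theta^*$ and Fatou's lemma give

$$|\{\Delta_{\theta^*}=0\}|=\lim_km(\theta^*+t_ke)\le|\{\Delta_{\theta^*}=0,\ \dot\Delta=0\}|.\qquad∎$$

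### 3.2 Uniform averaging of the residual velocity

We must show that $\xi$ contributes little to the empirical derivative, simultaneously for all $\theta\in B(\theta^*,\delta)$. A net argument handles points whose outputs are well separated. The next lemma handles the others.

Put $r=\exp(-\log^2n)$ and partition $\mathbb R$ into half-open cells of length $2r$. Let $A_n(\theta)$ be the union of the cells of $(f_\theta)_\#\mu$-mass at least $n^{-2}$. Fix $M\ge1$ with $\|\varphi\|_\infty+\|\xi\|_\infty\le M$.

**Lemma 3.3 (Concentrated mass has small residual velocity).** *For all large $n$ and all $\theta\in B(\theta^*,\delta)$,*

$$\mathbb E\big[|\xi|\,\mathbf 1_{A_n(\theta)}(f_\theta)\big]\le16\eta.$$

**Proof.** We find a nearby parameter at which the output reveals the sign of $\xi$ on most of this mass. Write $A=A_n(\theta)$, $\lambda=(f_\theta)_\#\mu$ and $\lambda(u,s)=\lambda([u-s,u+s])$.

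*Choice of a scale.* Let $s_0=\min\{\delta,(1+\|\varphi'\|_\infty)^{-1}\}$ and $s_j=s_0(\eta/(10M))^j$. The number of indices $j\geq 0$ with $\eta s_j\ge2r$ is of order $\log^2n$. For $u\in A$, the product over these indices of the ratios $\lambda(u,10Ms_j)/\lambda(u,\eta s_j)$ telescopes and is at most $n^2$. Thus the inequality

$$\lambda(u,10Ms)\le(1+\eta/M)\,\lambda(u,\eta s)\tag{3}$$

fails for only $O(\log n)$ of these scales, uniformly in $u$ and $\theta$. By averaging, for large $n$ there is a scale $s$ such that the set $A'$ of points of $A$ satisfying (3) has $\lambda(A\setminus A')\le\eta/M$.

Let $S$ be a maximal subset of $A'$ with pairwise distances greater than $2\eta s$. It is finite, and its pairwise distances in fact exceed $9Ms$. Otherwise, take distinct $a,a'\in S$ with $|a-a'|\le9Ms$ and $\lambda(a,\eta s)\le\lambda(a',\eta s)$. Then $\lambda(a,10Ms)\ge2\lambda(a,\eta s)>0$, contradicting (3). Summing (3) over $S$ also gives

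$$\lambda\{u:2\eta s<\operatorname{dist}(u,S)\le10Ms\}\le\eta/M.\tag{4}$$

*A test function.* Set $\psi(t)=\operatorname{sgn}(t-a-s\varphi(a))$ if $|t-a|\le4Ms$ for some $a\in S$, and $\psi(t)=0$ otherwise. Write $u=f_\theta(x)$ and $u'=f_{\theta+se}(x)$. Let $E$ be the event that $\omega>M$ or that $u$ lies in the set in (4). Then $\mu(E)\le2\eta/M$.

Outside $E$ we have $|u'-u|\le2Ms$, and there are two cases. If $\operatorname{dist}(u,S)>10Ms$, then $u\notin A'$ and $\psi(u')=0$. Otherwise $|u-a|\le2\eta s$ for some $a\in S$. Then $|u'-a|\le4Ms$, and (2) gives

$$|u'-a-s\varphi(a)-s\xi|\le s(4\eta+\omega).$$

In both cases, $\xi\psi(u')\ge|\xi|\mathbf 1_{A'}(u)-2(4\eta+\omega)$. On $E$ we have $\xi\psi(u')\ge|\xi|\mathbf 1_{A'}(u)-2M$. Hence

$$\eta>V_\xi(\theta+se)\ge\mathbb E[|\xi|\mathbf 1_{A'}(f_\theta)]-14\eta.$$

The set $A\setminus A'$ contributes at most another $\eta$. ∎

At each $\theta$, order the $2n$ outputs, breaking ties by a fixed order on their labels. Set $\sigma_i(\theta)=1$ if $u_i$ comes after the $w$-value of the same rank, and $\sigma_i(\theta)=-1$ otherwise. This sign depends only on the set of labels that precede $u_i$.

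**Lemma 3.4.** *Almost surely,*

$$\limsup_n\sup_{\theta\in B(\theta^*,\delta)}\Big|\frac1n\sum_{i=1}^n\sigma_i(\theta)\xi(x_i)\Big|\le33\eta.$$

**Proof.** Take a deterministic $(r/n)$-net of the ball with $\exp(O(\log^2n))$ points. Fix a net point $\theta'$, evaluate all outputs there, and put $A=A_n(\theta')$ and $\bar\xi(u)=\mathbb E[\xi\mid f_{\theta'}=u]$.

Conditionally on all outputs, the signs are fixed and the variables $\xi(x_i)-\bar\xi(u_i)$ are independent, centered and bounded. Moreover, $\mathbb E|\bar\xi(u_i)|=V_\xi(\theta')<\eta$. Hoeffding's inequality and Lemma 3.3 give

$$\Big|\frac1n\sum_i\sigma_i(\theta')\xi(x_i)\Big|\le\eta+2n^{-1/4},\qquad\frac1n\sum_i|\xi(x_i)|\mathbf 1_A(u_i)\le16\eta+n^{-1/4},\tag{5}$$

except with probability $O(e^{-c\sqrt n})$, where $c>0$ depends only on $M$.

Call $i$ *crowded* if another of the $2n$ outputs is within $2r$ of $u_i$. Reveal all the $w_j$, and then $u_1,\dots,u_n$ in order. An interval of length $4r$ meets at most three cells. Given the past, the probability that $u_i$ lies outside $A$ and within $2r$ of a revealed output is therefore at most $2n\cdot3n^{-2}=6/n$. By the exponential Markov inequality, this happens more than $\sqrt n$ times with probability $O(e^{-\sqrt n})$. Repeat the argument with the $u_i$ in reverse order. Except with probability $O(e^{-\sqrt n})$, at most $2\sqrt n$ crowded indices have $u_i\notin A$.

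By the Borel–Cantelli lemma, this count and (5) eventually hold at all net points. Integrability also gives $L(x_i),\tilde L(y_i)\le n$ for all $i\le n$, eventually. In passing from any $\theta$ to its nearest net point $\theta'$, each output then moves by at most $r$. So $\sigma_i(\theta)=\sigma_i(\theta')$ unless $i$ is crowded at $\theta'$. The supremum in the statement is thus at most $\eta+2\cdot16\eta+o(1)$. ∎

### 3.3 Proof of Theorem 2.1

Two Lipschitz functions have equal gradients almost everywhere on the set where they coincide. Hence, for almost every $\theta$,

$$\partial_eT_n(\theta)=\frac1n\sum_k\sigma_{(k)}\big(\partial_eu_{(k)}-\partial_ew_{(k)}\big),$$

where $\partial_e$ is the directional derivative and $\sigma_{(k)}$ is the sign of the $k$-th pair. Apply (2), Lemma 3.4 and the law of large numbers for $\omega$, together with their analogues for $g$. Almost surely, uniformly over almost all $\theta\in B(\theta^*,\delta)$,

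$$\Big|\partial_eT_n(\theta)-\int_0^1\sigma\,\big(\varphi(Q_{n,\theta})-\tilde\varphi(\tilde Q_{n,\theta})\big)\Big|\le68\eta+o(1).\tag{6}$$

Here $Q_{n,\theta}$ and $\tilde Q_{n,\theta}$ are the empirical quantile functions, and $\sigma=\sigma_{(k)}$ on $((k-1)/n,k/n]$.

Fix $\rho>0$. Empirical laws with a first moment converge almost surely in $W_1$. If $\delta(\mathbb EL+\mathbb E\tilde L)<\rho$, it follows that eventually

$$\|Q_{n,\theta}-Q_{\theta^*}\|_1+\|\tilde Q_{n,\theta}-\tilde Q_{\theta^*}\|_1\le\rho\qquad\text{on }B(\theta^*,\delta).$$

The integral in (6) is then within $2\eta+O(\rho)$ of $\int\sigma\dot\Delta$. The set where $\Delta_{\theta^*}\ne0$ and $\sigma\ne\operatorname{sgn}\Delta_{\theta^*}$ has measure at most

$$|\{0<|\Delta_{\theta^*}|\le\sqrt\rho\}|+\sqrt\rho,$$

which tends to zero with $\rho$. By Lemma 3.2, the values of $\sigma$ on $\{\Delta_{\theta^*}=0\}$ do not affect $\int\sigma\dot\Delta$. Choosing first $\rho$ and then $\delta$ small, we obtain

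$$\limsup_n\ \operatorname*{ess\,sup}_{B(\theta^*,\delta)}\Big|\partial_eT_n-\int_0^1\operatorname{sgn}(\Delta_{\theta^*})\dot\Delta\Big|\le71\eta\qquad\text{almost surely}.$$

Apply this in each coordinate direction, and recall that null sets may be ignored in the definition of the Clarke subdifferential [4, Theorem 2.5.1]. For every $\theta^*\in\mathcal G$ and $l\ge1$, we obtain a deterministic open ball around $\theta^*$ and a deterministic vector $v$ with the following property. Almost surely, for all large $n$, every subgradient of $T_n$ on this ball is within $1/l$ of $v$.

Almost surely, $T_n\to T$ locally uniformly. So $T-\langle v,\cdot\rangle$ is $(1/l)$-Lipschitz on the ball, and the subgradients of $T$ satisfy the same bound. For each $l$, countably many of these balls cover $\mathcal G$. On a single event of probability one, $\mathcal D(\theta)\cup\partial T(\theta)$ therefore has diameter zero for every $\theta\in\mathcal G$. Both sets are nonempty, and a singleton Clarke subdifferential implies differentiability. ∎

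## 4 Failure for smooth models

### 4.1 Preliminaries on empirical fluctuations

Let $F_\theta,G_\theta$ be the distribution functions of $f_\theta,g_\theta$, and let $F_{n,\theta},G_{n,\theta}$ be their empirical versions. Set

$$H_\theta=G_\theta-F_\theta,\qquad Z_{n,\theta}=\sqrt n\,\big(F_{n,\theta}-F_\theta-G_{n,\theta}+G_\theta\big).$$

Then $\sqrt n\,T_n(\theta)=\|Z_{n,\theta}-\sqrt nH_\theta\|_1$.

**Lemma 4.1.** *Suppose the models are continuous in $\theta$ and are bounded, for $\theta$ near $\theta^*$, by functions with finite third moments. Put $Z_n=Z_{n,\theta^*}$.*

1. *$Z_n$ converges in law in $L^1(\mathbb R)$ to $Z=\mathbf B\circ F_{\theta^*}-\mathbf B'\circ G_{\theta^*}$, where $\mathbf B,\mathbf B'$ are independent Brownian bridges.*
2. *For deterministic $\theta^n\to\theta^*$, we have $\sqrt n\,T_n(\theta^n)=\|Z_n-\sqrt nH_{\theta^n}\|_1+o_{\mathbb P}(1)$.*
3. *Suppose $F_{\theta^*}$ is continuous and strictly increasing on an open interval $J$, and $\zeta\in L^1$ vanishes outside $J$. Then $\liminf_n\mathbb P(\|Z_n-\zeta\|_1<\delta)>0$ for every $\delta>0$.*

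**Proof.** By [6, Theorem 2.1], the empirical process of a distribution function $F$ converges in law in $L^1(\mathbb R)$ to $\mathbf B\circ F$ whenever $\int\sqrt{F(1-F)}<\infty$. A third moment ensures this condition, which gives item 1.

For item 2, bounding mean absolute values by standard deviations shows that $\mathbb E\|Z_{n,\theta}-Z_n\|_1$ is at most

$$\int_{\mathbb R}\mu\big(\mathbf 1_{\{f_\theta\le t\}}\ne\mathbf 1_{\{f_{\theta^*}\le t\}}\big)^{1/2}dt$$

plus the same term for $g$. As $\theta\to\theta^*$, the integrand tends to zero at every $t$ that is not an atom of $f_{\theta^*}$. It is bounded by a multiple of $(1+|t|)^{-3/2}$, so dominated convergence applies.

For item 3, the centered Gaussian law of $Z$ charges every ball around zero. By the Cameron–Martin theorem, it also charges every ball around $\gamma\circ F_{\theta^*}$ for $\gamma\in C_c^1(F_{\theta^*}(J))$. These functions are dense in $L^1(J)$. Conclude by the portmanteau theorem. ∎

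We use two further facts.

*Recurrence.* Suppose $n_k\to\infty$ and the event $E_k$ depends symmetrically on the first $n_k$ pairs $(x_i,y_i)$. If $\limsup_k\mathbb P(E_k)>0$, then almost surely infinitely many $E_k$ occur. Indeed, $\limsup_kE_k$ has positive probability, and the Hewitt–Savage zero–one law applies to it.

*Centers.* Let $K\subset U$ be nonempty, compact and nowhere dense. There are distinct points $c_1,c_2,\ldots\in U\setminus K$ whose set of accumulation points is $K$. To obtain them, take for each $l$ a finite subset of $U\setminus K$ within Hausdorff distance $1/l$ of $K$. In particular,

$$0<d_j:=\inf_{i\ne j}\|c_i-c_j\|\le\operatorname{dist}(c_j,K).$$

### 4.2 Construction of the models

Write $x=(t,v)\in[0,2]\times\{0,1\}$. We perturb the model $t+\theta_1v$. For $\theta\in U$, each of the classes $v=0$ and $v=1$ contributes density $1/4$ to its output law on $I=[1,2)$.

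A *profile* is a step function on $I$ with rational breakpoints and rational values, either all positive or all negative. List the profiles, allowing repetitions, as $z_0,z_1,\dots$ with $\|z_i\|_\infty\le2^i$. For $k\ge2$, let $i(k)$ be the exponent of $2$ in $k$. With $z=z_{i(k)}$, put

$$\epsilon_k=e^{-\sqrt k},\qquad\tau_k=\tfrac12\epsilon_k\min|z|.$$

Fill each step of $z$ with as many consecutive cells of length $4|z|\epsilon_k$ as fit. On a cell with midpoint $\bar u$, define

$$\alpha_k^\circ(u)=\bar u-u,\qquad\beta_k^\circ(u)=\tau_k\operatorname{sgn}z.$$

Set both functions to zero outside the cells. Choose continuous functions $\alpha_k,\beta_k$, with $\beta_k\operatorname{sgn}z\ge0$, such that

$$\|\alpha_k-\alpha_k^\circ\|_1+\|\beta_k-\beta_k^\circ\|_1\le\epsilon_k^2,\qquad\|\alpha_k\|_\infty+\|\beta_k\|_\infty\le3k\epsilon_k.\tag{7}$$

Take centers $c_j$ for $K$, and radii $0<r_j\le d_j/3$ with $B(c_j,r_j)\subset U$. Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, supported in the unit ball and equal to one on $B(0,1/2)$. Define

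$$\theta^{jk}=c_j+\frac{r_j}{k}e_1,\qquad\chi_{jk}(\theta)=\chi\Big(\frac{4k^2(\theta-\theta^{jk})}{r_j}\Big),\qquad u_{jk}(x)=t+\theta_1^{jk}v.$$

The supports of the $\chi_{jk}$ are pairwise disjoint and avoid $K$ and all centers. Since $\epsilon_k$ decays faster than every power of $k$, we can choose $k_j\ge2$ with

$$\sum_{k\ge k_j}3k\epsilon_k\|\chi_{jk}\|_{C^j}\le2^{-j}/20.$$

The models are

$$\begin{aligned}
g(\theta,x)&=t+\theta_1v+\sum_{j\ge1}\sum_{k\ge k_j}\chi_{jk}(\theta)\,\alpha_k(u_{jk}(x)),\\
f(\theta,x)&=g(\theta,x)+\sum_{j\ge1}\sum_{k\ge k_j}\chi_{jk}(\theta)\,\beta_k(u_{jk}(x)).
\end{aligned}\tag{8}$$

Both series converge uniformly with all their $\theta$-derivatives, so the models are smooth. For each $\theta$, the function $f_\theta-g_\theta$ does not change sign. The coupling $(f_\theta,g_\theta)$ therefore attains the lower bound $|\mathbb Ef_\theta-\mathbb Eg_\theta|$ for $W_1$, and

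$$T(\theta)=\sum_{j\ge1}\sum_{k\ge k_j}\chi_{jk}(\theta)\,\mathbb E|\beta_k(u_{jk})|.$$

Thus $T$ is $C^\infty$ and $\|\nabla T\|\le1/20$. On $K$ and at the centers, $\nabla T=0$, and both models agree to first order with $t+\theta_1v$.

### 4.3 The empirical bumps

Fix a center $c_j$ and a profile $z=z_i$. Given $n$, let $k$ be the least integer with $k\ge k_j$, $i(k)=i$ and $\epsilon_k\le n^{-1/2}$. The integers with $i(k)=i$ form an arithmetic progression, so $\sqrt n\,\epsilon_k\to1$. Write

$$\tau=\tau_k,\qquad\theta(s)=\theta^{jk}+s\tau e_1\quad(|s|\le2).$$

These points tend to $c_j$. For large $n$, we have $\chi_{jk}=1$ near this segment, and the models depend there only on $\theta_1$. Finally, set

$$\Lambda(y)=(1-|y-1|)_+,\qquad\Gamma_z(\zeta)=\frac12\int_I\Lambda(\zeta/z).$$

**Lemma 4.2.** *For $s\in\{\pm1,\pm2\}$, uniformly for $\zeta$ in compact subsets of $L^1(\mathbb R)$,*

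$$\frac{\|\zeta-\sqrt nH_{\theta(0)}\|_1-\|\zeta-\sqrt nH_{\theta(s)}\|_1}{\sqrt n\,\tau}\longrightarrow\Gamma_z(\zeta).\tag{9}$$

*Consequently, with $Z_n=Z_{n,c_j}$,*

$$\frac{T_n(\theta(0))-T_n(\theta(s))}{\tau}=\Gamma_z(Z_n)+o_{\mathbb P}(1).\tag{10}$$

**Proof.** Since $\sqrt n\,\tau\to\min|z|/2>0$, the functionals in (9) are equi-Lipschitz on $L^1$. It suffices to prove convergence for each continuous compactly supported $\zeta$.

Replace $\alpha_k,\beta_k$ by $\alpha_k^\circ,\beta_k^\circ$. By (7), this changes $H_{\theta(s)}$ by $O(\epsilon_k^2)=o(\tau)$ in $L^1$, for every $|s|\le2$. After the replacement, a cell with midpoint $\bar u$ gives $g_{\theta(s)}$ two atoms, at $\bar u$ and $\bar u+s\tau$, each of mass $|z(\bar u)|\epsilon_k$. The model $f$ shifts both by $\tau\operatorname{sgn}z$. Outside the cells, the two models agree. If $P$ is the interval with endpoints $0$ and $\tau\operatorname{sgn}z$, then $H_{\theta(s)}$ becomes

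$$\sum_{\text{cells}}z(\bar u)\epsilon_k\big(\mathbf 1_{\bar u+P}+\mathbf 1_{\bar u+s\tau+P}\big).$$

Both intervals lie in their cell, because $3\tau<2|z|\epsilon_k$. They coincide for $s=0$ and have disjoint interiors for $s\in\{\pm1,\pm2\}$. With $\zeta$ and $z$ evaluated at $\bar u$, the cell thus contributes

$$\tau\big(|\zeta-2z|+|\zeta|-2|\zeta-z|+o(1)\big)=\tau\big(2|z|\Lambda(\zeta/z)+o(1)\big)$$

to the numerator of (9), uniformly over cells. The cells have lengths $4|z|\epsilon_k$ and cover $I$ up to measure $O(\epsilon_k)$. Summing gives (9) as a limit of Riemann sums. Formula (10) follows from Lemma 4.1 and the tightness of $(Z_n)$. ∎

**Proof of Theorem 2.2.** Assume $a>0$; for $a<0$, use $s=-1,-2$ instead of $s=1,2$. Let $J_n(\theta)=T_n(\theta)+a\theta_1$. By (10),

$$\begin{aligned}
J_n(\theta(0))-J_n(\theta(1))&=\tau\big(\Gamma_z(Z_n)-a+o_{\mathbb P}(1)\big),\\
J_n(\theta(2))-J_n(\theta(1))&=\tau\big(a+o_{\mathbb P}(1)\big).
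\end{aligned}\tag{11}$$

If both differences are positive, $J_n$ has an interior minimizer on the segment $[\theta(0),\theta(2)]$. This is a local minimizer in $\mathbb R^p$, because $J_n$ depends only on $\theta_1$ nearby.

For $t\in I$, the limit $Z(t)$ is a nondegenerate Gaussian variable. Almost surely, one of the sets $\{Z>0\}\cap I$ and $\{Z<0\}\cap I$ therefore has measure at least $1/2$. Approximating $Z$ in measure on that set by profiles of the same sign gives

$$\sup_i\Gamma_{z_i}(Z)\ge1/4\qquad\text{almost surely}.$$

Given $\eta>0$, choose $i_0$ with $\mathbb P(\max_{i\le i_0}\Gamma_{z_i}(Z)>1/5)>1-\eta$. By the portmanteau theorem, both differences in (11) are positive for one of these finitely many profiles, with probability at least $1-\eta-o(1)$. So every neighborhood of $c_j$ contains a local minimizer with probability tending to one. Finitely many centers form an $\varepsilon/2$-net of $K$, which proves item 1.

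The quotient in (10) is bounded by a deterministic constant, so its expectation tends to $\mathbb E\Gamma_z(Z)$. Let $z$ approximate the standard deviation of $Z(t)$ uniformly on $I$. Then $\mathbb E\Gamma_z(Z)$ approaches

$$\tfrac12\mathbb E\Lambda(\mathcal N)=\tfrac12\mathbb E\big[\mathcal N_+-2(\mathcal N-1)_++(\mathcal N-2)_+\big]=0.1204\ldots,$$

where $\mathcal N$ is standard normal. Fix a profile with $\mathbb E\Gamma_z(Z)>1/10$. For this profile, both differences in (11) have positive expectation for large $n$. This proves item 2. ∎

### 4.4 Proof of Theorem 2.3

Cover $S$ by nonempty compact nowhere dense sets $K_l\subset U$, $l\ge1$. Let $f^l,g^l,T^l,H^l$ be the objects constructed above for $K_l$. For $\theta\in U$, these models take values in $[-1,4]$.

Take the disjoint union of their sample spaces, giving mass $2^{-l}$ to the $l$-th copy. On that copy, define

$$f=2^{-l}+b_lf^l,\qquad g=2^{-l}+b_lg^l,\qquad0<b_l\le2^{-l}/20.$$

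Compactify the union by one point, at which $f=g=0$. For $\theta\in U$, different copies have outputs in disjoint intervals, and each interval has the same mass under both models. Hence $T=\sum_l\lambda_lT^l$ on $U$, where $\lambda_l=2^{-l}b_l$. If $b_l$ decreases fast enough, the models are smooth and $T$ is $C^\infty$ on $U$.

Fix $l$, a center $c$ of the $l$-th construction, and the profile $z\equiv1$. Define $\zeta$ by $\zeta(2^{-l}+b_lt)=2^{-l}\mathbf 1_I(t)$. For $\theta\in U$,

$$\|\zeta-\sqrt nH_\theta\|_1=\lambda_l\|\mathbf 1_I-\sqrt nH^l_\theta\|_1+\sqrt n\,(T-\lambda_lT^l)(\theta).$$

We have $\nabla T^l(c)=0$, $\Gamma_1(\mathbf 1_I)=1/2$ and $\sqrt n\,\tau\to1/2$. Apply (9) to the $l$-th construction and Lemma 4.1 to the combined models at $c$. This gives

$$\frac{T_n(\theta(1))-T_n(\theta(0))}{\tau}\le\partial_{e_1}T(c)-\frac{\lambda_l}2+4\|Z_n-\zeta\|_1+o_{\mathbb P}(1).$$

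By item 3 of Lemma 4.1 and recurrence, the left side is almost surely at most $\partial_{e_1}T(c)-\lambda_l/4$ for infinitely many $n$. By Lebourg's mean value theorem [4, Theorem 2.3.7], this quotient is the first coordinate of a subgradient of $T_n$ on the segment. So $\mathcal D(c)$ contains a vector $v$ with

$$v_1\le\partial_{e_1}T(c)-\lambda_l/4.$$

Almost surely, this holds for all $l$ and all centers. The map $\mathcal D$ is locally bounded with closed graph, and $\nabla T$ is continuous. The same conclusion therefore holds at every point of $K_l$. Thus $S\subset\mathcal E$.

For the last assertion, take $S$ to be a union of compact nowhere dense sets whose measures tend to one. ∎

## 5 Linear scores and consequences

### 5.1 Proof of Theorem 2.4

The data law is a planar version of a classical Riesz product [15, Chapter V]. Each factor is visible only in a narrow range of projection directions.

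Let $\rho$ be a Schwartz probability density on $\mathbb R$ whose Fourier transform is supported in $[-1/2,1/2]$. For example, normalize the squared modulus of the Fourier transform of a nonzero function in $C_c^\infty(-1/4,1/4)$. The density $\rho$ is analytic, hence positive almost everywhere. Put

$$q_c(t)=\int\rho(t-cv)\rho(v)\,dv.$$

This is a positive probability density. It depends continuously on $c$ in $L^1$, and $\|q_c'\|_1\le\|\rho'\|_1$.

Take centers $c_j\in(0,1)$ for $K$, and choose integers $N_j$ recursively so that

$$N_jd_j\ge12+4\sum_{l<j}N_l.\tag{12}$$

**Lemma 5.1.** *As $J\to\infty$, the measures with densities*

$$\rho(x^0)\rho(x^1)\prod_{j\le J}\big(1+\cos(N_j(x^0+c_jx^1))\big)$$

*converge weakly to a probability measure $\mu$ with all moments finite. For $c=c_j+s/N_j$, the law of $x^0+cx^1$ under $\mu$ has density*

$$q_c(t)(1+\cos N_jt)\quad\text{if }s=0,\qquad q_c(t)\quad\text{if }2\le|s|\le4.$$

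**Proof.** The Fourier transforms of these measures are the partial sums of

$$\sum_\kappa2^{-\sum_i|\kappa_i|}\,\hat\rho\Big(\omega_0-\sum_i\kappa_iN_i\Big)\,\hat\rho\Big(\omega_1-\sum_i\kappa_iN_ic_i\Big),$$

where $\kappa$ runs over finitely supported sequences in $\{0,\pm1\}$. If $i$ is the last nonzero index of $\kappa$, then $|\sum_l\kappa_lN_l|\ge3N_i/4\ge9$. The series is therefore locally finite, and equals $\hat\rho(\omega_0)\hat\rho(\omega_1)$ near the origin. The measures have mass one and converge by Lévy's continuity theorem. The characteristic function of the limit is $C^\infty$, so all its moments are finite.

Now take $c=c_j+s/N_j$ with $|s|\le4$. The characteristic function of $x^0+cx^1$ is the restriction of the series to the line $\omega_1=c\omega_0$. A term can be nonzero on this line only if

$$\Big|\sum_i\kappa_iN_i(c_i-c)\Big|\le\frac{1+|c|}2\le\frac32.\tag{13}$$

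Suppose $\kappa_i\ne0$ for some $i\ne j$, and take the largest such $i$. Since $4/N_j\le d_j/2$, we have $|c_i-c|\ge|c_i-c_j|/2\ge d_i/2$. By (12), the left side of (13) is then at least

$$N_id_i/2-2\sum_{l<i}N_l-4\ge2.$$

So only sequences supported on $\{j\}$ contribute. For $s=0$, they give the stated oscillating density. For $|s|\ge2$, (13) also forces $\kappa_j=0$. ∎

We prove the theorem for $a>0$; for $a<0$, reverse the sign of $s$ below. Fix $c^*\in K$ and a subsequence of centers $c_j\to c^*$. Along it, write $N=N_j$ and $n=N^2$. Put $q=q_{c^*}$ and $Z_n=Z_{n,(c^*,0)}$. Taking $s=2$ in Lemma 5.1 and passing to the limit shows that $x^0+c^*x^1$ has density $q$. Define

$$\Phi_{n,s}(\sigma)=N\,T_n(c_j+s/N,\ \sigma/N).$$

For the model (1), $H_\theta(t)$ is the integral of the density of $g_\theta$ from $t-\theta_2$ to $t$. For fixed $\sigma$, Lemma 5.1 and the bound on $\|q_c'\|_1$ give, up to errors tending to zero in $L^1$,

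$$NH_{(c_j+s/N,\,\sigma/N)}(t)=\begin{cases}q(t)\big(\sigma+2\sin(\sigma/2)\cos(Nt-\sigma/2)\big),&s=0,\\ \sigma q(t),&s=2,4.\end{cases}$$

By averaging the fast oscillation, the $L^1$ distance from the first function to $\pi q$ tends to

$$\frac1{2\pi}\int_0^{2\pi}|\pi-\sigma-2\sin(\sigma/2)\cos u|\,du\ \ge\ \max\Big\{|\pi-\sigma|,\ \frac4\pi|\sin(\sigma/2)|\Big\}\ \ge\ 1.$$

The last step uses $(4/\pi)\cos(1/2)>1$. Lemma 4.1 now gives, for each fixed $\sigma$,

$$\begin{aligned}
\Phi_{n,0}(\sigma)&\ge1-\|Z_n-\pi q\|_1-o_{\mathbb P}(1),\\
\Phi_{n,s}(\sigma)&=\|Z_n-\sigma q\|_1+o_{\mathbb P}(1),\qquad s=2,4.
\end{aligned}\tag{14}$$

The functions $\Phi_{n,s}$ and $\sigma\mapsto\|Z_n-\sigma q\|_1$ are 1-Lipschitz, so (14) holds uniformly on bounded intervals. Each of these functions is also at least $|\sigma|$ minus its value at zero, and that value is bounded in probability. Their minimizers are therefore bounded in probability, and we may minimize over $\sigma\in\mathbb R$ in (14).

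Let $M_n(c)=\min_{\theta_2}T_n(c,\theta_2)+ac$. We obtain

$$\begin{aligned}
N\big(M_n(c_j)-M_n(c_j+2/N)\big)&\ge1-2a-2\|Z_n-\pi q\|_1-o_{\mathbb P}(1),\\
N\big(M_n(c_j+4/N)-M_n(c_j+2/N)\big)&=2a+o_{\mathbb P}(1).
\end{aligned}$$

Since $0<a<1/2$, item 3 of Lemma 4.1 shows that both differences are positive with probability bounded away from zero. By recurrence, this happens infinitely often, almost surely.

Each time it happens, $M_n$ has an interior minimizer $\theta_1$ on $[c_j,c_j+4/N]$. Together with a minimizing $\theta_2$, this gives a local minimizer of $T_n(\theta)+a\theta_1$ in $\mathbb R^2$. Moreover, $|\theta_2|\le2T_n(\theta_1,0)\to0$ almost surely. These minimizers thus tend to $(c^*,0)$. Applying this to a countable dense subset of $K$, and then taking diagonal subsequences, proves the theorem. ∎

### 5.2 Proofs of the corollaries

A local minimizer of $T_n(\theta)+a\theta_1$ satisfies $-ae_1\in\partial T_n(\theta)$. Use $a=\pm1/10$, and in Theorem 2.2 pass to a subsequence along which the convergence is almost sure. We get, almost surely,

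$$\pm e_1/10\in\mathcal D(\theta)\tag{15}$$

for every $\theta\in K$ in Theorem 2.2, and for every $\theta\in K\times\{0\}$ in Theorem 2.4.

**Proof of Corollary 2.1.** Suppose a conservative field contains $\mathcal D$, and take a measurable selection of it along the segment from $0$ to $e_1$. By (15), we may change the selection to $e_1/10$, or to $-e_1/10$, on the copy of $K$. The two resulting integrals differ by $|K|/5>0$, a contradiction. ∎

**Proof of Corollary 2.2.** Use the models (8). All but countably many $\theta^*\in K$ are accumulation points of $K$ from both sides. For such a point, both $(\theta^*-\varepsilon,\theta^*)$ and $(\theta^*,\theta^*+\varepsilon)$ contain a center. By the proof of Theorem 2.2, with probability tending to one, each interval contains three points such that the objective is strictly smaller at the middle point than at the other two. A continuous path crossing all three must increase the objective. The same argument applies to the minibatch objective. ∎

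**Proof of Corollary 2.3.** A differentiable convex function is $C^1$. For smooth models, the sample-level cost and its $\theta$-gradient are then jointly continuous, and bounded when $\theta$ ranges over a bounded set. Under these conditions, [9, Theorem 2.1] gives $\mathcal E=\emptyset$ almost surely.

If $h$ is not differentiable, its restriction to some line has a kink:

$$h(z_*+te)=h(z_*)+bt+\kappa|t|+R(t),$$

where $\kappa>0$ and $R$ is convex with $R'(0)=0$. The Lipschitz constant of $R$ on $[-\delta,\delta]$ tends to zero with $\delta$.

Use the models $z_*+fe$ and $ge$, with $f,g$ from (8). Monotone matching is optimal for convex costs on a line, so the empirical objective is

$$h(z_*)+\frac bn\sum_i(u_i-w_i)+\kappa T_n(\theta)+\frac1n\sum_kR(u_{(k)}-w_{(k)}),$$

where $T_n$ still denotes the Wasserstein-1 objective of $f$ and $g$.

Fix $\theta^*\in K$, and let $\theta\to\theta^*$ and $n\to\infty$. The gradient of the second term tends to zero almost surely, by the uniform law of large numbers. At $\theta^*$, the two scalar output laws coincide and have density at least $1/4$ on their support, which is an interval. Their empirical quantiles therefore converge uniformly. Order statistics are uniformly Lipschitz in $\theta$, so $\max_k|u_{(k)}-w_{(k)}|\to0$. The local Lipschitz constant of the last term thus tends to zero. By (15), the limit field for the cost $h$ contains $\pm\kappa e_1/10$ at $\theta^*$. By closedness of its graph, this holds almost surely at all points of $K$ simultaneously.

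The population objective is

$$h(z_*)+b\,\mathbb E(f_\theta-g_\theta)+\kappa T(\theta)+\int_0^1R(\Delta_\theta).$$

Its second and third terms are smooth with zero gradient at $\theta^*$. The map $\theta\mapsto\Delta_\theta$ is Lipschitz into $L^\infty$ and vanishes at $\theta^*$, so the last term is strictly differentiable there with zero gradient. The population subdifferential is therefore $\{0\}$ on $K$, and $K$ lies in the exceptional set. ∎

## 6 Conclusion

For the one-dimensional Wasserstein-1 loss with equal sample sizes, the graphical convergence of [9] extends to Baire-generic parameters under Assumption 1. Smoothness of the model in the parameter does not improve this: the exceptional set can contain any meagre subset of the cube. Averaging over minibatches does not remove the spurious minima, and the limit field need not be conservative, even for a linear score.

Corollary 2.3 gives counterexamples in every output dimension, but the proof of Theorem 2.1 uses the order of the real line. We leave open whether generic convergence holds for the Wasserstein-1 distance in higher dimensions.
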